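# CutBack: Computing the Largest Safe Set of Average-Linkage Merges from Partial Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable algorithms for Agglomerative Hierarchical Clustering (AHC) merge clusters while seeing only part of the distance matrix. PACk does so by keeping truncated neighbor lists and comparing distance intervals. We ask, for average linkage, whether such a rule stops because the information has run out or because the rule is weak. Call a set of merges *safe* if, for every completion of the missing distances, it can be carried out by merging mutual nearest neighbors in some order. We show that there is a unique largest safe set, and we compute it in polynomial time whenever the completions form an explicitly given polyhedron. For independent intervals, PACk's rule in symmetric form finds exactly this set. With the triangle inequality, lists of length 4 can suffice for our algorithm where the interval rule needs length at least n − 4. We also give a way to read lists that costs at most 4 times the best choice of one list length per output cluster. Finally, deciding whether any further merge is common to all completions is coNP-complete, even for lists of length 8.

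## 1 INTRODUCTION

Average-linkage AHC is a standard tool for fuzzy deduplication. It starts from singleton clusters and joins the two closest clusters for as long as their average distance is at most a threshold θ. On large inputs no machine holds all the distances, so merges must be decided from partial information.

The PACk algorithm of Wang, Narasayya, He, and Chaudhuri [18] gives each partition the k_L nearest neighbors of each of its clusters. A wildcard bound stands for the omitted distances. The partition merges two clusters when their upper bound is below the lower bound of every competing pair. Wang et al. prove that this *distance-aware merging* makes no mistakes. When it stalls, the system pays for another scan and shuffle.

It is natural to ask whether a stall is necessary: *which merges does the available information justify?* The difficulty is that completions with the same dendrogram may build it in different orders. The matrices that produce a given dendrogram are known to form a union of polyhedral cones, one per merge order. There can be exponentially many cones, and their union need not be convex [5]. In fact, a convex set of completions can determine the whole dendrogram although no first merge is valid for all of them (Example 1).

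We work with the complement of this union. We show that it consists of only O(n²) convex pieces, each defined by at most two linear inequalities.

Our contributions, all for average linkage on n items, are as follows.

1. We present CutBack, which computes the largest safe set of merges with O(n²) linear programs for any explicitly given polyhedron of completions. In particular, it decides whether neighbor lists and the triangle inequality determine the dendrogram (Theorem 2).
2. We prove that distance-aware merging, in symmetric form, attains this set when the distances range over independent intervals (Theorem 3). For metric completions, it can need lists of length n − 4 even with the tightest intervals, while CutBack needs length 4 (Theorem 4).
3. We present Deepen, which chooses list lengths adaptively. Beyond the first entry of each list, it reads at most 4 times as many entries as the best choice of one length per output cluster. Against arbitrary lengths the best possible ratio is Θ(s), where s is the largest number of items in an output cluster (Theorems 5 and 6).
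4. We show that it is coNP-complete to decide whether any merge outside the safe set occurs in all completions. For finite intervals, it is also coNP-complete to decide whether the flat clustering is determined (Theorem 7).

Section 2 gives background, Section 3 the algorithms, and Section 4 their analysis. Section 5 proves hardness. Section 6 reviews related work and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Cluster Weights and Forests

The n items have distinct labels and positive integer sizes, so an item may be a cluster from an earlier iteration. A *matrix* d assigns a nonnegative distance to each unordered pair of items. For disjoint sets A and B, let d(A,B) be the average over A × B, with each pair weighted by the product of its sizes.

We break ties as in [18]. The label of a set is its largest label. The *weight* w_d(A,B) is the triple consisting of d(A,B), the smaller of the two labels, and the larger one. Weights are compared lexicographically. We use a strict form of the classical reducibility property [4, 8].

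**Lemma 1.** *Let B be disjoint from A and partitioned into at least two nonempty sets B_i. Then w_d(A,B_i) < w_d(A,B) for some i.*

*Proof.* The distance d(A,B) is a positively weighted average of the d(A,B_i). Either one of them is smaller, or all are equal to it. In the second case, take a part that misses the largest label of B. □

A *forest* is a family of nonempty sets, any two nested or disjoint, that contains all singletons and in which every other member is the union of two disjoint members. These two are *siblings*, and their union is their *parent*. The maximal members are the *roots*; they form a frontier in the sense of [18].

We use two simple facts. First, different pairs of roots have different label pairs, so their weights never tie. Second, let F ⊆ G be forests. A member of F has the same descendants in both, and a member of G that is not properly contained in a member of F is a union of roots of F.

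### 2.2 Agglomerative Hierarchical Clustering

A *step* for d adds A ∪ B to a forest, where A and B are roots, d(A,B) ≤ θ, and every other pair of roots containing A or B has larger weight. A forest is *reachable* for d if steps lead to it from the singletons.

All maximal sequences of steps end in the same forest T(d) [4, 8]. Indeed, two available steps use different roots, and by Lemma 1 each stays available after the other. Centralized AHC is one such sequence, and its merge distances never decrease. We call T(d) the *dendrogram* and its roots the *flat clustering*. The dendrogram records neither heights nor merge order.

### 2.3 Merging from Partial Distances

We describe partial information by the nonempty set K of matrices consistent with it, called *completions*.

**Definition 1 (Safe and Certain).** A forest is *safe* if it is reachable for every d ∈ K. A cluster is *certain* if it belongs to T(d) for every d ∈ K. The set K *determines* the dendrogram if T is constant on K.

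A *box* is a set K = {d : ℓ ≤ d ≤ u}. Neighbor lists give a box as follows. Each item v lists the other items by increasing distance, and we see its first k_v entries. Its wildcard ω(v) is the last distance seen, or 0 if none is seen. A pair seen in either list is known exactly. Any other pair (x,y) lies between max(ω(x), ω(y)) and b_U, a known bound on all distances. Adding the triangle inequalities to this box gives the polyhedron of *metric completions*.

We allow infinite upper bounds. In proofs about boxes we replace ∞ by a number that exceeds all finite bounds and is so large that any average containing it exceeds θ. Truncating entries at this number changes no step.

**Algorithm 1: Distance-Aware Merging**

```
Input: Box [ℓ,u]; threshold θ          Output: Forest G
G ⇐ the singletons
while there are roots A, B with u(A,B) ≤ θ and
      w_u(A,B) < min(w_ℓ(A,X), w_ℓ(B,X)) for all other roots X do
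    add A ∪ B to G
```

This is Algorithm 4 of [18] in symmetric form: each pair has one interval, drawn from both of its lists, and every root may merge. Our statements concern this form. Each merge is a step for every completion, so the output is safe. The algorithm *finishes* if at the end ℓ(A,B) > θ for all pairs of roots. Otherwise it *stalls*.

## 3 ALGORITHMS FOR MERGING FROM PARTIAL DISTANCES

### 3.1 Intuition

For a general K, one might keep the loop of Algorithm 1 and test each comparison exactly over K. This is not enough.

**Example 1 (No Common First Step).** Take four items of unit size and θ = 6. For t ∈ [0,1], let d(1,2) = 1 + 4t, d(3,4) = 5 − 4t, and d(2,3) = 4. The other distances are 20. One of {1,2} and {3,4} has distance at most 3 and merges first. The other merges next, so the dendrogram does not depend on t. However, {1,2} is not a first step at t = 1, and {3,4} is not a first step at t = 0.

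CutBack therefore works downward. It starts from the dendrogram of one completion and removes the merges that other completions refute.

### 3.2 CutBack

For a member A of a forest F with sibling A′, its *exit weight* is e_d(A) = w_d(A,A′). The exit weight of a root is ∞.

**Definition 2 (Blocking Pair).** Two disjoint members A and B of F, not both roots, *block* F under d if

w_d(A,B) < e_d(A) and w_d(A,B) < e_d(B).

To *cut above* A is to delete all members that properly contain A. The result is again a forest.

**Algorithm 2: CutBack**

```
Input: Completions K; threshold θ      Output: Forest G
G ⇐ T(d0) for any d0 ∈ K
while some siblings A, B of G have d(A,B) > θ for some d ∈ K do
    cut above A
while some A, B block G under some d ∈ K do
    cut above A and above B
```

### 3.3 Deepening the Lists

When Algorithm 1 stalls, we need to know which lists to extend. Call a pair of roots *open* if ℓ(A,B) ≤ θ, and order the open pairs by w_ℓ.

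**Definition 3 (Witness Roots).** If no two open pairs share a root, the witness roots are the two roots of the first open pair. Otherwise, take the first open pair that shares a root with an earlier one. The witness roots are its roots and those of the earlier pairs that meet it.

In the second case the earlier pairs are mutually disjoint, so there are at most four witness roots.

**Algorithm 3: Deepen**

```
Input: Sorted neighbor lists; b_U; θ   Output: Dendrogram
read the first entry of every list
while Algorithm 1 stalls on the current box do
    foreach witness root R do
        choose v ∈ R with the fewest entries read
        read the next entry of v's list, if there is one
return the output of Algorithm 1
```

## 4 ANALYSIS OF CORRECTNESS AND PERFORMANCE

### 4.1 Blocking Pairs and Correctness

We first characterize reachability without reference to a merge order.

**Theorem 1.** *A forest F is reachable for d if and only if all its sibling pairs have distance at most θ and no pair blocks it under d.*

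For forests G ⊊ F, call a pair of roots of G *live* if they are not both roots of F. A live pair exists: take the children of a minimal member of F ∖ G.

**Lemma 2.** *If G ⊊ F and no pair blocks F under d, then the live pair of least weight under d is a pair of siblings of F.*

*Proof.* Let (A,B) be this pair, and suppose A and B are not siblings. We show that e_d(A) > w_d(A,B), with exit weights taken in F. This is clear if A is a root of F.

Otherwise the parent of A is not in G, so its sibling A′ is a union of roots of G. If A′ is a single root, then (A,A′) is another live pair and has larger weight. If A′ consists of several roots, Lemma 1 gives one of them, X, with e_d(A) > w_d(A,X) ≥ w_d(A,B).

The same argument applies to B. So A and B block F, a contradiction. □

Now we can prove Theorem 1.

*Proof.* Suppose F is reachable, and fix a sequence of steps that builds it. The threshold condition holds by definition. Take disjoint members A and B, not both roots, and name them so that A receives a parent no later than B does. Just before that step, B is a union of roots other than A. Each such root X has w_d(A,X) ≥ e_d(A). By Lemma 1, w_d(A,B) ≥ e_d(A), so the pair does not block.

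Conversely, assume the two conditions, and let G ⊊ F be reachable. By Lemma 2, the least live pair (A,B) is a sibling pair. Neither is a root of F, so every pair of roots of G containing A or B is live. Hence adding A ∪ B is a step. Repeating this from the singletons builds F. □

**Theorem 2.** *For every nonempty K, CutBack returns a safe forest F\*(K) that contains every safe forest. If K is given by a list of rational linear inequalities and θ is rational, CutBack runs in polynomial time using O(n²) linear programs.*

*Proof.* Each pass through a loop deletes a member, so the algorithm ends. Its output is safe by Theorem 1.

Let F be any safe forest. We show that F ⊆ G throughout. This holds initially, because F is reachable for d0. The first loop deletes only a merge that exceeds θ in some completion, together with its ancestors. None of these is in F.

Suppose next that A and B block G under d ∈ K, and that cutting above A would delete a member of F. Then F contains the parent of A, so A has the same finite exit weight in F as in G. There are two cases.

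1. If B ∈ F, its exit weight in F is either ∞ or the same as in G. So A and B block F under d.
2. If B ∉ F, then B is a union of several roots of F. By Lemma 1, one of them, X, has w_d(A,X) < w_d(A,B) < e_d(A). So A and X block F under d.

Both cases contradict Theorem 1. The same argument covers the cut above B.

It remains to bound the time. For fixed sets, a comparison of weights is one linear inequality in d, strict or weak according to the labels. So each test adds at most two inequalities to K. We handle strict inequalities by maximizing their common slack. The test for a pair changes only when one of its members becomes a root. Hence each of the O(n²) pairs needs at most two blocking tests. □

**Corollary 1.** *K determines the dendrogram if and only if d(A,B) > θ for all d ∈ K and all pairs of roots A, B of F\*(K). For a polyhedron as in Theorem 2, this can be decided in polynomial time.*

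*Proof.* If the condition holds, no completion has a step from F\*(K), so T(d) = F\*(K) throughout K. If T is constant, its value is safe and equals F\*(K). Its roots are more than θ apart, since otherwise their least pair would be a step. □

### 4.2 Optimality of Distance-Aware Merging

The behavior in Example 1 cannot occur in a box.

**Theorem 3.** *If K is a box, Algorithm 1 returns F\*(K). It finishes if and only if K determines the dendrogram.*

*Proof.* Let G be its output and let F = F\*(K). Since G is safe, G ⊆ F. Suppose G ≠ F, and let (A,B) be the least live pair under u. By Lemma 2, A and B are siblings in F. Since F is reachable for u, we have u(A,B) ≤ θ.

Algorithm 1 did not merge this pair. So, after exchanging A and B if needed, a third root X has w_ℓ(A,X) < w_u(A,B). Let d equal ℓ on A × X and u elsewhere. Then d ∈ K, and (A,X) is the least live pair under d. Lemma 2 now says that X is the sibling of A, a contradiction.

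The second statement follows from Corollary 1. □

Deduplication uses only the flat clustering. When b_U = ∞, asking for less does not help.

**Corollary 2.** *Suppose each interval of a box is a single point or is unbounded above. Then Algorithm 1 finishes if and only if all completions have the same flat clustering.*

*Proof.* One direction is Theorem 3. For the other, let S be a cluster of the common flat clustering. Under u, no merge joins the two items of an unbounded pair. So all distances inside S are known. For any completion, the steps that build S are also steps in the instance restricted to S. Thus the tree below S is the same in all completions, and Theorem 3 applies. □

### 4.3 Benefit of the Triangle Inequality

For metric data, we could tighten each interval using the triangle inequality and then run Algorithm 1. Even the tightest intervals can fall far short of CutBack.

**Theorem 4.** *For every n ≥ 9 there is a metric instance on n items, of sizes at most 135, with the following property. For every common list length k with 4 ≤ k ≤ n − 5, and with b_U = ∞, the metric completions determine the dendrogram, but Algorithm 1 stalls on every box that contains them.*

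*Proof.* Take items a, b, c, x, y of sizes 1, 8, 135, 1, 1, and n − 5 padding items of size 1. Let θ = 11.5 and

d(a,b) = 8, d(b,c) = 9, d(c,x) = 10, d(c,y) = 10.5, d(x,y) = 11.

The other five distances among a, b, c, x, y are 13. Every distance involving padding is 12. All values lie in [8,16], so d is a metric. The lists show the five short distances, show no distance 13, and have wildcard 12.

Consider any metric completion. Padding never merges, and {a,b} merges first. Its distance to c is at most (17 + 8·9)/9 < 10, so A = {a,b,c} forms next. By the triangle inequality,

144·d(A,x) ≤ 27 + 8·19 + 1350 < 144·11.

Also d(a,y) − d(a,x) ≥ −11 and d(b,y) − d(b,x) ≥ 12 − 19. Therefore

144·(d(A,y) − d(A,x)) ≥ −11 − 56 + 67.5 > 0.

So x joins A. Finally y joins, because its distance is at most (27.5 + 8·19.5 + 1417.5 + 11)/145 < θ. The dendrogram is determined.

One metric completion sets every distance except the five short ones to 12. Another is the shortest-path metric of the short edges and the padding edges, which has d(a,x) = 24 and d(b,x) = 19. A box containing both also contains the first completion with these two entries raised to 24 and 19. For this matrix A still forms, but

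144·(d(A,y) − d(A,x)) = −12 − 56 + 67.5 < 0.

So y joins A before x does. The box has two dendrograms, and Algorithm 1 stalls. □

### 4.4 Number of List Entries of Deepen

Fix the true matrix d. We treat the first entry of each list as given and charge one unit for each further entry. A *certificate* is a vector of lengths k_v ≥ 1 whose box determines the dendrogram. An algorithm that is correct on all inputs cannot stop before it holds a certificate. If b_U = ∞, Corollary 2 shows that this is so even when it reports only the flat clustering.

Let OPT be the least cost of a certificate. Let OPT_grp be the least cost of a certificate whose lengths are equal within each cluster of the flat clustering. Any sufficient uniform k_L is a certificate of this kind. Let s be the largest number of items in such a cluster.

**Theorem 5.** *Deepen returns T(d) in polynomial time, at cost at most 4·OPT_grp ≤ 4s·OPT.*

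The idea is that nothing outside the witness roots can resolve a stall.

**Lemma 3.** *Suppose Algorithm 1 stalls on a box K, and let W be the union of the witness roots. For every d ∈ K there are d′, d″ ∈ K with T(d′) ≠ T(d″) that differ from d only on pairs inside W.*

*Proof.* The output G is safe, so any step from G for a completion belongs to that completion's dendrogram.

*Case 1: no two open pairs share a root.* Let (A,B) be the witness pair. All other pairs containing A or B have lower bound above θ. Since the algorithm stalled, u(A,B) > θ. Obtain d′ and d″ by setting A × B to ℓ and to u, respectively. Under d′, adding A ∪ B is a step. Under d″, A is farther than θ from every other root, and hence from every union of them. So A never merges.

*Case 2: otherwise.* Let (A,B) be the first open pair that meets an earlier one, say (A,A′). Let (B,B′) be the earlier pair at B, if there is one.

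Let P be any earlier pair. Every other pair that meets P has lower weight w_ℓ at least w_ℓ(A,B). Also ℓ(A,B) ≤ θ. Since P was not merged, it follows that w_u(P) > w_ℓ(A,B).

Obtain d′ by setting A × A′ to ℓ. Then adding A ∪ A′ is a step. Obtain d″ by setting A × B to ℓ, and setting A × A′ and B × B′ (if present) to u. Then adding A ∪ B is a step. No forest contains both A ∪ A′ and A ∪ B. □

Using Lemma 3, we now prove Theorem 5.

*Proof.* Correctness follows from Theorem 3. Let k\* attain OPT_grp, and consider a round with current lengths k.

Suppose that k_v ≥ k\*_v for all v ∈ W. The interval of a pair depends only on the lists of its two items. So inside W, the current intervals are contained in those of k\*. On all other pairs, the matrices d′ and d″ of Lemma 3 have the true values. Both therefore lie in the box of k\*, which is impossible for a certificate.

Hence some witness root R contains an item v with k_v < k\*_v. Since R ∈ T(d), the vector k\* is constant on R. So the item chosen in R is also below its length in k\*, and its list is extended. Each round thus decreases Σ_v max(0, k\*_v − k_v), which starts at OPT_grp. Each round costs at most 4, and there are fewer than n² rounds.

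Finally, take any certificate and raise every length to the maximum in its cluster. The result is a certificate and costs at most s times as much. □

The factor s cannot be avoided.

**Theorem 6.** *Let s ≥ 2 and b_U ≥ 2. For every always-correct list-reading algorithm, possibly randomized, there is a metric instance with unit sizes and largest cluster s on which its expected cost is at least (s − 1)·OPT/6.*

*Proof.* Set θ = 3/2, δ = 1/(8s), t = 2s², Q = (s − 1)s², and D = Q + t + 2. The items are A = {a_1,…,a_s}, b, and padding z_1,…,z_D.

In instance I_0, distances inside A are 1, d(a_1,b) = 5/4, and d(a_i,b) = 2 for i ≥ 2. All distances involving padding are θ + δ. For 2 ≤ j ≤ s, instance I_j differs only in that d(a_j,z_r) = 2 for r > t. Among ties, lists put padding first, in index order, and then the other items in a fixed order. All distances lie in [1,2], so these are metrics. In each instance, A is the only non-singleton output cluster.

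On I_j, read s + t entries of a_j, s − 1 entries of every other a_i, and two entries of b. This reveals all distances inside A and excludes all merges with padding. It also gives

s·d(A,b) ≥ 5/4 + 2 + (s − 2)θ > sθ.

So it is a certificate, and OPT ≤ s² + t = 3s².

Fix the random bits and run the algorithm on I_0. Its first Q paid reads cannot reach an entry of value 2. Their answers are unchanged if all d(a_i,b) with i ≥ 2 are lowered to θ + δ. In that metric b joins A, since 5/4 + (s − 1)(θ + δ) < sθ. So the algorithm makes at least Q paid reads.

At most Q/t = (s − 1)/2 of the lists a_2,…,a_s receive t or more of these Q reads. For every other j, the Q reads have the same answers on I_j. Indeed, I_j differs from I_0 only after position t in the list of a_j and after position D − 1 in padding lists. The average cost over j is thus at least Q/2. Averaging over the random bits gives a j with expected cost at least Q/2 ≥ (s − 1)·OPT/6. □

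## 5 HARDNESS BEYOND THE SAFE FOREST

A cluster can be certain without belonging to F\*(K), because the merges that clear its way may vary with the completion. Such clusters are hard to detect.

**Theorem 7.** *(a) Let K be the box of length-8 lists of a metric with unit sizes and distances in [1,2], for any fixed b_U with 2 ≤ b_U ≤ ∞. It is coNP-complete to decide whether a given two-item cluster is certain. It is also coNP-complete to decide whether any certain cluster lies outside F\*(K).*

*(b) For general boxes with intervals inside [1,2], it is coNP-complete to decide whether all completions have the same flat clustering.*

*Proof.* A linear program checks whether a given run of centralized AHC occurs for some completion. At most n runs certify each negative answer, so the problems are in coNP.

We reduce from satisfiability with two or three distinct variables per clause and at most three occurrences per variable, which is NP-complete [17]. After removing pure literals, each literal occurs at most twice. Assume there are N variables and m ≥ 1 clauses.

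**Construction.** Variable i has items z_i, y_i, p_i, q_i, where p_i and q_i stand for its positive and negative literals. Clause j has items c_j, g_j, f_j. There are two further items, z_0 and h. Let Z = {z_0,…,z_N}. Each item of Z has eight private decoys, and each decoy has a private partner.

Let L = 3m + 2, τ = 8 + L, and ε = 1/(20(τ + L)). The table defines a graph H. An edge of *time* t has distance 1 + εt, and all other distances are 2.

| Edge | Time |
|---|---|
| decoy and its partner | 0 |
| z_i and its decoys | 1 |
| z_i q_i, z_i y_i, y_i p_i, q_i y_i | 2, 3, 6, 7 |
| c_j and its literals | 8 |
| g_j f_{j−1} (for j ≥ 2), g_j c_j, g_j f_j | τ+3j−2, τ+3j−1, τ+3j |
| f_m h | τ+3m+1 |
| two clause items that share a literal | τ+L |

Set θ = d(f_m,h), which is below 1.05.

An item outside Z has degree at most 7. Its list therefore shows all its edges and has wildcard 2. An item of Z lists only its decoys. So in a completion the edges of H are fixed, and pairs inside Z range over [1 + ε, b_U]. Every other pair is *far*, meaning at least 2.

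**Shape of the clusters.** We claim that every cluster formed is a subset of Z or a clique of H with at most three items. Suppose two such clusters A and B merge, with B ⊄ Z. An item of B ∖ Z is adjacent to at most one item of Z.

If A ⊆ Z and |A| ≥ 2, then at least one sixth of the cross pairs are far, so d(A,B) ≥ 7/6 > θ. Hence both are small cliques. One far cross pair would give d(A,B) ≥ 10/9 > θ, so there is none. There is also no cross pair inside Z, since an item of B ∖ Z would be adjacent to both its ends. Thus A ∪ B is a clique. A clique with four items consists of clause items, whose mutual distances exceed θ. This proves the claim.

**The run.** Follow centralized AHC on any completion. The decoys pair with their partners at time 0 and never merge again.

By time 2, each z_i with i ≥ 1 has either joined other items of Z or merged with q_i. In the first case, y_i and p_i merge at time 6, leaving q_i single. In the second case, y_i joins {z_i,q_i} at time 5, leaving p_i single. The cliques {y_i,p_i} and {z_i,q_i,y_i} are maximal and never grow. Declare the literal that is left single to be true.

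Every assignment arises in this way. Set to 1 + ε the distances among z_0 and the z_i of the false variables, and set the other distances inside Z to 2.

A true literal can absorb one of its clause items at time 8 and the other at time (8 + τ + L)/2 = τ. No other merge is open to a clause item by then. So after time τ, the item c_j is single exactly when clause j is false.

The edges at g_j lie in no triangle. Hence g_j merges with f_{j−1} if that item exists and is single. Otherwise it merges with c_j if that item is single, and failing that with f_j. By induction, f_j is single after time τ + 3j exactly when one of the first j clauses is false. So {f_m,h} forms exactly when the assignment falsifies the formula.

**Part (a).** The cluster {f_m,h} is certain if and only if the formula is unsatisfiable.

Algorithm 1 merges the decoy pairs and then stalls. Indeed, pairs inside Z have upper bound above θ, and each remaining edge between singletons meets a pair of roots with a smaller lower bound. By Theorem 3, the decoy pairs are the only merges of F\*(K). So an unsatisfiable formula gives a certain cluster outside F\*(K).

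If the formula is satisfiable, consider the run for a satisfying assignment. Its clusters {g_j,f_j} are absent when the first clause is false. Each of its other merged clusters, apart from the decoy pairs, contains an item of some variable and is absent under the complementary assignment. So no certain cluster lies outside F\*(K).

**Part (b).** Take the box above with b_U = 2, and let n be its number of items. Add an item σ of size 1000n, at known distance 1.10 from h and 1.06 from all other items. Raise the threshold to 1.09. The run up to the old threshold is unchanged.

The distance from σ's cluster to another cluster X is always within 0.001 of d(σ,X). Also d(σ,X) ≤ 1.08 unless X = {h}. So if {f_m,h} forms, all items end in one cluster.

Otherwise f_m has merged with g_m. From then on, h is at distance at least 1.5 from clusters without σ and at least 1.099 from σ's cluster. So h stays single.

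Some assignment falsifies the formula. The flat clustering is therefore determined exactly when all assignments do. □

## 6 RELATED WORK

Merging mutual nearest neighbors in any order goes back to the study of reducible linkages [4, 8]. Loewenstein et al. [15] used distance intervals for exact average linkage under a memory limit. PACk [18] uses them within distributed partitions. These works show that interval merging is sound. To our knowledge, its completeness has not been studied. TeraHAC [7] permits more local merges by accepting an approximate dendrogram, whereas we keep the exact one.

Davidson and Sullivant [5] describe one cone per merge order and show that the union for a dendrogram can be nonconvex. Gao et al. [12] use O(n²) constraints on coexisting clusters to describe the one-parameter perturbations that preserve a merge sequence with fixed heights. Theirs is the closest precursor of Theorem 1 that we know. Theorem 1 lets both heights and order vary. The term *blocking pair* comes from stable matching [11].

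Balcan et al. [2] enumerate the merge sequences of parameterized linkage algorithms. Independent copies of Example 1 have exponentially many sequences and one dendrogram, so enumeration cannot give Corollary 1. Augustine et al. [1] use the triangle inequality and linear feasibility to settle individual comparisons in proximity algorithms. Example 1 shows that settling comparisons one at a time is incomplete for general polyhedra. Huang and Ribeiro [13] define new clustering methods for interval data axiomatically.

Our cost model follows the instance optimality of Fagin et al. [10] for sorted access. Theorem 5 applies the witness-set method of Bruce et al. [3], which Erlebach et al. [9] used for minimum spanning trees. What is new here is that four clusters always form a witness.

Certain clusters are certain answers in the sense of incomplete databases [14]. Deligkas et al. [6] proved that it is NP-hard to decide whether some tie-breaking puts a given edge in a greedy matching. Theorem 7 is similar in spirit, but in part (a) the uncertainty comes only from list truncation. Sharma [16] proves NP-hardness of choosing a power-mean linkage that yields a given root split.

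## 7 CONCLUSION

For average linkage with independent intervals, symmetric distance-aware merging finds every safe merge. It stalls only when the dendrogram is undetermined, and detecting one more certain merge is coNP-complete. CutBack finds every safe merge under general linear constraints, including the triangle inequality. Deepen replaces the parameter k_L at a cost within a factor 4 of the best per-cluster choice.

Our results are analytical, and we have not run experiments. CutBack's linear programs are large for metric completions, and the bound for Deepen counts list entries rather than communication rounds.

## REFERENCES

[1] J. Augustine, S. Shetiya, M. Esfandiari, S. Basu Roy, and G. Das. A generalized approach for reducing expensive distance calls for a broad class of proximity problems. In *Proc. SIGMOD*, 2021.

[2] M.-F. Balcan, T. Dick, and M. Lang. Learning to link. arXiv:1907.00533, 2019.

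[3] R. Bruce, M. Hoffmann, D. Krizanc, and R. Raman. Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 38(4), 2005.

[4] M. Bruynooghe. Classification ascendante hiérarchique des grands ensembles de données: un algorithme rapide fondé sur la construction des voisinages réductibles. *Cahiers de l'Analyse des Données*, 3(1), 1978.

[5] R. Davidson and S. Sullivant. Polyhedral combinatorics of UPGMA cones. arXiv:1206.1621, 2012.

[6] A. Deligkas, G. B. Mertzios, and P. G. Spirakis. The complexity of weighted greedy matching. arXiv:1602.05909, 2016.

[7] L. Dhulipala, J. Lee, J. Łącki, and V. Mirrokni. TeraHAC: Hierarchical agglomerative clustering of trillion-edge graphs. arXiv:2308.03578, 2023.

[8] C. Ding and X. He. Cluster aggregate inequality and multi-level hierarchical clustering. In *Proc. PKDD*, pages 71–83, 2005.

[9] T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, and R. Raman. Computing minimum spanning trees with uncertainty. In *Proc. STACS*, 2008.

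[10] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences*, 66(4), 2003.

[11] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1), 1962.

[12] L. L. Gao, J. Bien, and D. Witten. Selective inference for hierarchical clustering. arXiv:2012.02936, 2020.

[13] W. Huang and A. Ribeiro. Hierarchical clustering given confidence intervals of metric distances. arXiv:1610.04274, 2016.

[14] T. Imieliński and W. Lipski. Incomplete information in relational databases. *Journal of the ACM*, 31(4), 1984.

[15] Y. Loewenstein, E. Portugaly, M. Fromer, and M. Linial. Efficient algorithms for accurate hierarchical clustering of huge datasets: tackling the entire protein space. *Bioinformatics*, 24(13), 2008.

[16] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

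[17] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 1984.

[18] Y. Wang, V. Narasayya, Y. He, and S. Chaudhuri. PACk: An efficient partition-based distributed agglomerative hierarchical clustering algorithm for deduplication. *PVLDB*, 15(6):1132–1145, 2022.
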